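\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,thmtools,thm-restate}
\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem{corollary}
\declaretheorem{proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\eps}{\varepsilon}

\title{\bf How unbiased can degrees of freedom make group boosting?\\
Sharp limits and an optimal definition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In boosting with ridge base-learners, groups of covariates are made comparable by giving them equal degrees of freedom. We ask how close to uniform this, or any other definition of the degrees of freedom, can make the selection probabilities under pure noise. For $G\ge3$ mutually orthogonal groups, we show that the usual definition confines them to $[0.3173\ldots\cdot2^{2-G},\,1/2]$ and to no smaller closed interval. No definition removes the bias: each one produces an almost geometric selection distribution on some design. We then solve the resulting minimax problem. Equalizing an upper quantile of the reduction in the residual sum of squares guarantees every group the probability $(G-2)^{G-2}/(G-1)^{G-1}\sim1/(eG)$ when $G\ge9$, and no definition guarantees more. For $G\ge17$, every definition is matched or improved by a quantile definition in both worst-case under-selection and worst-case over-selection. Finally, an asymptotically unbiased definition exists if and only if the largest admitted group rank is $o(\log G)$.
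\end{abstract}

\section{Introduction}
In each iteration, model-based boosting updates the base-learner with the smallest residual sum of squares (RSS). Flexible base-learners win this comparison too often, even if the outcome is pure noise. The standard remedy is to penalize all base-learners until they have the same degrees of freedom (Kneib et al., 2009). Hofner et al. (2011) showed that the definition matters: for a hat matrix $H$, equal values of $\mathrm{tr}(2H-H^TH)$ give equal expected RSS, while equal values of $\mathrm{tr}(H)$ need not. The sparse-group boosting of Obster and Heumann (2022) is built on the former definition. They observe that equal expectations do not imply equal selection chances, compute pairwise selection probabilities for scaled orthogonal matrices, and remark that groups of unequal size may be hard to balance. Obster and Heumann (2024) document the remaining bias in simulations and correct it by tuning all groups jointly with a Monte Carlo algorithm. This raises the question studied here. How large can the remaining bias be, and which definition of the degrees of freedom makes it smallest?

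The closest theoretical result concerns two competitors: Bakirov (1995) determined the extrema of the distribution function of a ratio of two Gaussian quadratic forms with equal means. For many competitors, limits of winning probabilities are known for specific families of distributions (Davydov and Rotar, 2024; Zhang et al., 2026). Calibration by null quantiles is an old idea in simultaneous inference (Beran, 1988), and chi-square tails have been used to tune group penalties so as to control false selections (Obozinski et al., 2011; Brzyski et al., 2019). We are not aware of sharp selection bounds for three or more groups, or of any optimality result over all definitions of the degrees of freedom.

Section 2 develops a comparison of the base-learners with normal variables. Section 3 gives the exact bias of the usual definition, an obstruction shared by all definitions, the optimal definitions, and the threshold $\log G$ for the group size. Section 4 evaluates the results in examples. The proofs are in the appendix.

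\subsection{Notation and setting}
The design matrix has $n$ rows and consists of $G\ge2$ non-zero blocks $X^{(g)}\in\mathbb R^{n\times p_g}$. We call it \emph{group-orthogonal} if $(X^{(g)})^TX^{(h)}=0$ for $g\ne h$. The columns within a group may be arbitrarily correlated. Designs are group-orthogonal unless stated otherwise, and Section \ref{sec:ext} shows why some such condition is needed. The outcome is $y\sim\mathcal N(0,I_n)$, as the error variance does not affect selection.

We write $Z,Z_1,Z_2,\ldots$ for independent standard normal variables, with density $\varphi$ and distribution function $\Phi$. Further,
\[
\Psi(x)=P(Z^2>x),\qquad c_0=\Psi(1)=0.3173\ldots
\]

\subsection{Group boosting}
Group $g$ is fitted by ridge regression with penalty $\lambda_g\in[0,\infty)$ and hat matrix $H_g$. Its \emph{gain} is the reduction of the RSS,
\begin{equation}\label{eq:gain}
Q_g=y^T(2H_g-H_g^2)y\overset{d}{=}\sum_{j=1}^{r}w_jZ_j^2,
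\qquad w_j=1-\Big(\frac{\lambda_g}{d_j^2+\lambda_g}\Big)^2,
\end{equation}
where $d_1,\ldots,d_r$ are the non-zero singular values of $X^{(g)}$. The usual degrees of freedom are $\df(\lambda_g)=\sum_jw_j=\E Q_g$. The gains of a group-orthogonal design are independent, and group $g$ is the first to enter the model with probability
\[
\pi_g=P\big(Q_g>\max_{h\ne g}Q_h\big).
\]
Selection is unbiased if all $\pi_g$ equal $1/G$. Sparse-group boosting uses $\df=1-\alpha$ for each group and adds one base-learner with $\df=\alpha$ for each variable. There, $\pi_g$ is the probability that $g$ is the best group base-learner. The individual base-learners are included in Section \ref{sec:ext}.

\subsection{Degrees of freedom as rules}
Fixing the degrees of freedom, in whichever sense, determines the penalty of a group without looking at its competitors. We keep only this property. A \emph{rule} is any function $\mathcal R$ that sets
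\[
\lambda_g=\mathcal R\big((X^{(g)})^TX^{(g)},\,n,\,G\big)\in[0,\infty).
\]
No continuity or monotonicity is assumed. For fixed $G$, the \emph{floor} $\underline\pi(\mathcal R)$ and the \emph{ceiling} $\overline\pi(\mathcal R)$ are the infimum and supremum of $\pi_g$ over all $g$, all $n$ and all group-orthogonal designs.

\section{Ridge gains and preliminary results}
By a \emph{form} we mean a variable $Q=\sum_{j=1}^rw_jZ_j^2$ with $w_1\ge\ldots\ge w_r>0$. We use three published facts.
\begin{enumerate}
\item[(F1)] If $\gamma$ is the standard Gaussian measure, $A,B$ are convex sets of positive measure and $s\in(0,1)$, then $\Phi^{-1}(\gamma(sA+(1-s)B))\ge s\Phi^{-1}(\gamma(A))+(1-s)\Phi^{-1}(\gamma(B))$ (Ehrhard, 1983). In particular, $x\mapsto\Phi^{-1}(P(T\le x))$ is concave for every convex function $T$ of a Gaussian vector.
\item[(F2)] If such a $T$ is integrable, then $P(T\le\E T)\ge1/2$ (Kwapie\'n, 1994).
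\item[(F3)] Every form has a unimodal density, because it is self-decomposable (Yamazato, 1978).
\end{enumerate}
Comparing a convex function with a normal variable through (F1) is a known device; see Paouris and Valettas (2018). We need a version in which the tail probability of the normal variable can be prescribed.

\begin{restatable}[Normal minorant]{lemma}{lemminorant}\label{lem:minorant}
Let $T$ be a maximum of finitely many gains, $t>0$, $q=P(T>t)$ and $u\in(0,1)$. There is a non-degenerate normal variable $U$ with $P(U>t)=u$ such that
\[
P(T>x)\ge\min(1,q/u)\,P(U>x)\qquad\text{for all }x\in\mathbb R.
\]
\end{restatable}

Call a form $Q$ \emph{$u$-beatable at $t$} if $P(U>Q)\ge u$ for every non-degenerate normal $U$ that is independent of $Q$ and satisfies $P(U>t)=u$. This property of a single gain controls the competition among all of them.

\begin{restatable}[From one gain to $G$ gains]{lemma}{lemcompare}\label{lem:compare}
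Suppose that all gains of a group-orthogonal design are $u$-beatable at the same $t>0$, and let $q_h=P(Q_h>t)$. Then
\[
\min(q_g,u)\,u^{G-2}\le\pi_g\le\max\Big\{1-u,\ \prod_{h\ne g}(1-q_h)\Big\}.
\]
\end{restatable}

We apply this at the mean and at an upper quantile.

\begin{restatable}[Gains at their mean]{lemma}{lemmean}\label{lem:mean}
Every form $Q$ is $\frac12$-beatable at $\E Q$ and satisfies $P(Q>\E Q)\ge c_0$.
\end{restatable}

Lemma \ref{lem:mean} is not new. Its first part is an instance of (F2), and its second part belongs to the extremal theory of Bakirov (1995) and Sz\'ekely and Bakirov (2003). We include a short proof by their method of varying the weights.

\begin{restatable}[Gains at an upper quantile]{lemma}{lemquantile}\label{lem:quantile}
If a form $Q$ satisfies $P(Q>t)=\eps\le1/8$, then it is $(1-\eps)$-beatable at $t$.
\end{restatable}

\section{Selection between groups}
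\subsection{Equal degrees of freedom}
We first determine what the usual definition guarantees.

\begin{restatable}[Selection range for equal degrees of freedom]{theorem}{thmtrace}\label{th:trace}
Consider a group-orthogonal design with $G\ge3$ groups and $\df(\lambda_g)=t\in(0,1]$ for all $g$. Then
\[
c_0\,2^{2-G}\le\pi_g\le\tfrac12 .
\]
Both bounds are best possible for every $G$ and $t$.
\end{restatable}

For $G=2$, the setting of Bakirov (1995), the same proof gives $[c_0,1-c_0]$. A third group thus prevents any group from winning more than half of the time, but further groups do not lower the ceiling. Meanwhile the floor is halved with each added group. Neither bound depends on $t$, so in sparse-group boosting the mixing parameter has no influence on this range.

\subsection{Arbitrary definitions}
One may hope that a better definition, perhaps involving higher moments of the RSS, removes the bias. The next theorem rules this out.

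\begin{restatable}[Every rule has a geometric design]{theorem}{thmgeo}\label{th:geo}
For every $G\ge2$ and every rule $\mathcal R$, there are $\eps\in[0,1]$ and a sequence of designs with orthonormal columns along which
\begin{equation}\label{eq:geo}
(\pi_1,\ldots,\pi_G)\to\big(\eps,\ \eps(1-\eps),\ \ldots,\ \eps(1-\eps)^{G-2},\ (1-\eps)^{G-1}\big).
\end{equation}
In particular, $\underline\pi(\mathcal R)\le\eps(1-\eps)^{G-2}$ and $\overline\pi(\mathcal R)\ge\max\{\eps,(1-\eps)^{G-1}\}$.
\end{restatable}

For $G\ge3$ the limit is never uniform. The mechanism is that the gain of a much larger group looks constant from the viewpoint of a smaller one. With widely separated sizes, the groups therefore take turns, from the smallest to the largest, at trying to beat all remaining ones. Ramsey's theorem provides sizes for which all these attempts have nearly the same success probability. A similar use of Ramsey's theorem against arbitrary decision rules appears in optimal stopping (Correa et al., 2019).

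\subsection{Definition and optimality of quantile degrees of freedom}
For $\eps\in(0,1)$, define the \emph{quantile degrees of freedom} $\df_\eps(\lambda_g)$ by
\[
P\big(Q_g>\df_\eps(\lambda_g)\big)=\eps .
\]
By (\ref{eq:gain}), they depend on the group only through its singular values. They decrease continuously and strictly in $\lambda_g$, from at least $\Psi^{-1}(\eps)$ to $0$. For any fixed $t\in(0,\Psi^{-1}(\eps)]$, the equation $\df_\eps(\lambda_g)=t$ therefore defines a rule $\mathcal R_\eps$. For these rules, the designs of Theorem \ref{th:geo} are already the worst ones.

\begin{restatable}[Selection range for quantile degrees of freedom]{theorem}{thmquantile}\label{th:quantile}
For all $G\ge2$ and $0<\eps\le1/8$,
\[
\underline\pi(\mathcal R_\eps)=\eps(1-\eps)^{G-2},\qquad
\overline\pi(\mathcal R_\eps)=\max\{\eps,(1-\eps)^{G-1}\}.
\]
\end{restatable}

Together, Theorems \ref{th:geo} and \ref{th:quantile} solve the minimax problem. Let $\eps_G$ be the root of $\eps=(1-\eps)^{G-1}$ in $(0,1)$, so that $\eps_G\sim(\log G)/G$.

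\begin{restatable}[Optimal definitions]{corollary}{coropt}\label{cor:opt}
With extrema taken over all rules, the following holds.
\begin{enumerate}
\item[(a)] For $G\ge9$, $\max_{\mathcal R}\underline\pi(\mathcal R)=(G-2)^{G-2}/(G-1)^{G-1}$, attained by $\mathcal R_{1/(G-1)}$.
\item[(b)] For $G\ge17$, $\min_{\mathcal R}\overline\pi(\mathcal R)=\eps_G$, attained by $\mathcal R_{\eps_G}$.
\item[(c)] For $G\ge17$ and every rule $\mathcal R$, there is $\eps\in[1/(G-1),\eps_G]$ with $\underline\pi(\mathcal R_\eps)\ge\underline\pi(\mathcal R)$ and $\overline\pi(\mathcal R_\eps)\le\overline\pi(\mathcal R)$.
\item[(d)] As $G\to\infty$, the smallest worst-case factor of deviation from $1/G$ satisfies
\[
\min_{\mathcal R}\max\Big\{G\,\overline\pi(\mathcal R),\ \frac1{G\,\underline\pi(\mathcal R)}\Big\}\sim\sqrt{\frac{2G}{\log G}} .
\]
\end{enumerate}
\end{restatable}

Every group can thus be guaranteed a fraction $1/e$ of its fair share, where the usual definition guarantees an exponentially small fraction. Raising $\eps$ from $1/(G-1)$ to $\eps_G$ lowers both the floor and the ceiling. By (c), this traces the entire optimal trade-off between them.

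\subsection{Groups of moderate size}
The designs of Theorem \ref{th:geo} contain very large groups. We now determine the size at which the obstruction begins. Given positive integers $r_G$, call a rule \emph{asymptotically unbiased up to rank $r_G$} if $\max_g|G\pi_g-1|\to0$ as $G\to\infty$, uniformly over group-orthogonal designs whose $G$ blocks have rank at most $r_G$.

\begin{restatable}[Threshold for unbiased selection]{theorem}{thmthreshold}\label{th:threshold}
A rule that is asymptotically unbiased up to rank $r_G$ exists if and only if $r_G=o(\log G)$. In that case $\mathcal R_{1/(G-1)}$ is such a rule.
\end{restatable}

The usual definition is not asymptotically unbiased even for bounded ranks, as Section \ref{sec:num} shows.

\subsection{Extensions}\label{sec:ext}
In sparse-group boosting, a group can also enter through one of its variables. Let $T_g$ be the largest gain among all base-learners belonging to group $g$, and define $\pi_g$ with $T_g$ in place of $Q_g$. A rule now sets all penalties within a group, and we require it to treat the columns of an orthonormal group alike. For $\alpha\in(0,1)$, the quantile rule gives the variables of group $g$ the degrees of freedom $s_g\alpha$ and the group base-learner $s_g(1-\alpha)$. Here $s_g\in(0,1]$ solves $P(T_g>t)=\eps$ for a common $t\in(0,\alpha\Psi^{-1}(\eps)]$.

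\begin{restatable}[Sparse-group boosting]{proposition}{propsgb}\label{prop:sgb}
In this setting Theorem \ref{th:geo} remains true, and for all $\eps\in(0,1)$ the quantile rule satisfies
\begin{equation}\label{eq:easy}
\eps(1-\eps)^{G-1}\le\pi_g\le\eps+(1-\eps)^G .
\end{equation}
Hence the best floor and the best ceiling are again asymptotic to $1/(eG)$ and $(\log G)/G$. With $\eps=1/(G-1)$, the quantile rule is asymptotically unbiased up to any rank $r_G=o(\log G)$.
\end{restatable}

The lower bounds for $\pi_g$ in Theorems \ref{th:trace} and \ref{th:quantile} only require group $g$ to be orthogonal to the others. Their proof uses independence among the competitors only through $P(\max_{h\ne g}Q_h\le x)\ge\prod_{h\ne g}P(Q_h\le x)$. This holds in general, because symmetric convex sets are positively correlated under a centered Gaussian measure (Royen, 2014). Without any orthogonality, no rule has a positive floor for $G\ge3$. Indeed, let three of the groups be single unit vectors in a plane, at angles $-\delta$, $0$ and $\delta$ for a small $\delta$. They receive the same penalty, so the middle one wins with probability at most $\delta/\pi$.

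Theorems \ref{th:trace}--\ref{th:threshold} also apply, with the same proofs, to the group lasso with group weights $\omega_g$ in place of the penalties. Its first active group maximizes the form $\|(X^{(g)})^Ty\|^2/\omega_g^2$. For standardized columns, the customary weights $\sqrt{p_g}$ correspond to equal degrees of freedom.

\section{Numerical examples}\label{sec:num}
All values in this section come from explicit formulas. The agricultural data of Obster and Heumann (2022) have $G=23$ groups, so the fair share is $0.0435$. For group-orthogonal designs with this number of groups, Theorems \ref{th:trace} and \ref{th:quantile} give the following ranges.
\begin{center}
\begin{tabular}{lcc}
Rule & floor & ceiling\\ \hline
equal $\df$ & $1.5\cdot10^{-7}$ & $0.500$\\
equal $\df_\eps$, $\eps=1/22$ & $0.0171$ & $0.359$\\
equal $\df_\eps$, $\eps=0.1$ & $0.0109$ & $0.100$
\end{tabular}
\end{center}

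Substantial bias does not require large groups. Take orthonormal columns, with one group of size four and $G-1$ groups of size two. After a common rescaling, the small groups have standard exponential gains and the large group has survival function $(1+sx)e^{-sx}$ for some $s>0$. The maximum of the small gains has Laplace transform $\prod_{k<G}k/(k+s)$. The large group therefore wins with probability
\[
\pi_1=\Big(1+\sum_{k=1}^{G-1}\frac s{k+s}\Big)\prod_{k=1}^{G-1}\frac k{k+s}.
\]
Equal $\df$ means $s=2$, so that $G\pi_1\sim4(\log G)/G\to0$. The rule $\mathcal R_{1/(G-1)}$ means $s=x/\log(G-1)$, where $x>0$ solves $(1+x)e^{-x}=1/(G-1)$.
\begin{center}
\begin{tabular}{lccc}
$G\pi_1$ & $G=23$ & $G=100$ & $G=1000$\\ \hline
equal $\df$ & $0.46$ & $0.17$ & $0.026$\\
equal $\df_\eps$, $\eps=1/(G-1)$ & $1.11$ & $1.11$ & $1.10$
\end{tabular}
\end{center}
The improvement is large, although the convergence in Theorem \ref{th:threshold} is slow.

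\section{Conclusion, limitations and open questions}
Equal degrees of freedom allow one group to win half of the time and allow a group to be selected exponentially rarely. Replacing the mean of the gain by an upper quantile gives the best worst-case guarantees available to any definition. It requires one scalar equation per group. By Theorem \ref{th:geo}, exact balance in all designs needs more than a definition. One must either tune the groups jointly, as Obster and Heumann (2024) do, or replace the RSS by another selection criterion, such as the $p$-values used for trees by Hothorn et al. (2006).

Our results concern the first selected group under Gaussian noise, and they make no claim about predictive performance. We have not determined the exact best floor for $G<9$ or the exact best ceiling for $G<17$. In those cases Theorem \ref{th:geo} and the bounds (\ref{eq:easy}), which also hold for group boosting, enclose the optimum. The exact finite-$G$ optimum with individual base-learners is open as well.

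\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bakirov, N. K. (1995). The extrema of the distribution function for the ratio of quadratic forms in Gaussian variables. \emph{Theory Probab. Appl.} 40, 542--546.

Beran, R. (1988). Balanced simultaneous confidence sets. \emph{J. Amer. Statist. Assoc.} 83, 679--686.

Brzyski, D., Gossmann, A., Su, W. and Bogdan, M. (2019). Group SLOPE -- adaptive selection of groups of predictors. \emph{J. Amer. Statist. Assoc.} 114, 419--433.

Correa, J., D\"utting, P., Fischer, F. and Schewior, K. (2019). Prophet inequalities for i.i.d. random variables from an unknown distribution. \emph{Proc. ACM Conference on Economics and Computation}.

Davydov, Y. and Rotar, V. (2024). The distribution of argmaximum or a winner problem. \emph{Statist. Probab. Lett.} 211, 110152.

Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 281--301.

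Hofner, B., Hothorn, T., Kneib, T. and Schmid, M. (2011). A framework for unbiased model selection based on boosting. \emph{J. Comput. Graph. Statist.} 20, 956--971.

Hothorn, T., Hornik, K. and Zeileis, A. (2006). Unbiased recursive partitioning: a conditional inference framework. \emph{J. Comput. Graph. Statist.} 15, 651--674.

Kneib, T., Hothorn, T. and Tutz, G. (2009). Variable selection and model choice in geoadditive regression models. \emph{Biometrics} 65, 626--634.

Kwapie\'n, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. In \emph{Probability in Banach Spaces 9}, 271--272. Birkh\"auser.

Obozinski, G., Jacob, L. and Vert, J.-P. (2011). Group lasso with overlaps: the latent group lasso approach. arXiv:1110.0413.

Obster, F. and Heumann, C. (2022). Sparse-group boosting: unbiased group and variable selection. arXiv:2206.06344.

Obster, F. and Heumann, C. (2024). Sparse-group boosting with balanced selection frequencies: a simulation-based approach and R implementation. arXiv:2405.21037, revised 2025.

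Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. \emph{Ann. Probab.} 46, 1441--1454.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48, 139--145.

Sz\'ekely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. \emph{Probab. Theory Related Fields} 126, 184--202.

Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class $L$. \emph{Ann. Probab.} 6, 523--531.

Zhang, C., Miao, B. and Mao, T. (2026). Asymptotic probabilities of attaining the maximum in heterogeneous Gaussian samples. arXiv:2605.21155.
\par}

\appendix
\section{Lemmas and their proofs}

\lemminorant*
\begin{proof}[Proof of Lemma \ref{lem:minorant}]
By (F1), $\Phi^{-1}(P(T\le x))$ is concave on $(0,\infty)$. It tends to infinity, so a supporting line at $t$ has a slope $s>0$. With $a=\Phi^{-1}(q)$ we get
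\[
P(T>x)\ge\Phi\big(a-s(x-t)\big),
\]
which is trivially true for $x\le0$ as well. Let $b=\Phi^{-1}(u)$. If $q\ge u$, replace $a$ by $b$ to obtain the survival function of $U$.

If $q<u$, put $c=q/u$ and $k(v)=\Phi^{-1}(c\,\Phi(v))$. Then $k'>0$ and $k(b)=a$. Applying (F1) to the quadrants $(-\infty,v]\times(-\infty,\Phi^{-1}(c)]$ shows that $k$ is concave. Hence $c\,\Phi(v)\le\Phi(a+k'(b)(v-b))$ for all $v$. The choice $v=b-s(x-t)/k'(b)$ gives
\[
P(T>x)\ge c\,\Phi\big(b-s(x-t)/k'(b)\big).
\]
The last factor is the survival function of the required $U$.
\end{proof}

\lemcompare*
\begin{proof}[Proof of Lemma \ref{lem:compare}]
Let $M=\max_{h\ne g}Q_h$ and let $F_h$ be the distribution function of $Q_h$. Apply Lemma \ref{lem:minorant} to $Q_g$, with $U$ independent of $y$, and condition on $M$. This gives $\pi_g\ge\min(1,q_g/u)P(U>M)$. Chebyshev's association inequality for non-negative increasing functions yields
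\[
P(U>M)=\E\prod_{h\ne g}F_h(U)\ge\prod_{h\ne g}P(U>Q_h)\ge u^{G-1},
\]
which proves the lower bound. Next apply Lemma \ref{lem:minorant} to $M$, obtaining $U'$, and condition on $Q_g$:
\[
1-\pi_g\ge\min\{1,P(M>t)/u\}\,P(U'>Q_g)\ge\min\{u,P(M>t)\}.
\]
Since $P(M\le t)=\prod_{h\ne g}(1-q_h)$, this is the upper bound.
\end{proof}

\lemmean*
\begin{proof}[Proof of Lemma \ref{lem:mean}]
Let $m=\E Q$. If $P(U>m)=1/2$, then $Q-U$ is a convex function of a Gaussian vector with mean zero and a continuous law. So (F2) gives the first claim.

Let $f$ be the density of $Q$, and $f_j$ the density of $Q+w_j\chi^2_2$ with independent summands. Size-biasing turns $\chi^2_1$ into $\chi^2_3$, so $\partial P(Q\le x)/\partial w_j=-f_j(x)$. As $P(Q\le x)$ is homogeneous of degree zero in $(x,w)$, Euler's identity gives
\begin{equation}\label{eq:euler}
mf(m)=\sum_jw_jf_j(m),\qquad m=\sum_jw_j .
\end{equation}
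Moreover,
\[
f_j(m)-f(m)=\frac1{2w_j}\int_0^\infty\{f(m-x)-f(m)\}e^{-x/(2w_j)}\,dx .
\]
By (F3), the term in braces is non-negative before some $x_0\ge0$ and negative after it. Suppose that the integral is positive for $j=1$. Multiplying its integrand by a positive non-increasing function then keeps it positive, so it is positive for every $j$. This contradicts (\ref{eq:euler}). Hence $f_1(m)\le f(m)$ for every form.

Now use the weights $(1-s)w+s(m,0,\ldots,0)$ for $0\le s<1$. The mean remains $m$ and the first weight remains the largest. With $f,f_1$ referring to these weights, (\ref{eq:euler}) gives
\[
\frac{d}{ds}P(Q\le m)=\frac{m\{f(m)-f_1(m)\}}{1-s}\ge0 .
\]
Letting $s\to1$ shows that the original form satisfies $P(Q\le m)\le P(Z^2\le1)$.
\end{proof}

\lemquantile*
\begin{proof}[Proof of Lemma \ref{lem:quantile}]
Let $S$ and $f$ be the survival function and density of $Q$.

\emph{Step 1.} We show that for some $\theta>0$,
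\begin{equation}\label{eq:env}
S(t+\theta x)\le\eps e^{-x}\quad(x\ge0),\qquad
S(t-\theta x)\le\eps(1+6x)\quad(0\le x\le9/8).
\end{equation}
For $0<c<1/(2w_1)$, the function $e^{cx}f(x)$ is proportional to the density of the form with weights $w_j/(1-2cw_j)$. It is therefore unimodal, and it is analytic and non-constant on $(0,\infty)$. Put $D=cS-f$, so that
\[
D'=-e^{-cx}(e^{cx}f)',\qquad(e^{cx}S)'=e^{cx}D .
\]
Thus $D$ decreases strictly on a possibly empty initial interval and then increases strictly to $0$. It changes sign at most once, from positive to negative. Consequently, if $D(t)\le0$, then $e^{cx}S(x)$ is non-increasing for $x\ge t$. If $D(t)=0$, then $t$ maximizes $e^{cx}S(x)$ over $\mathbb R$.

Suppose first that $f(t)/\eps<1/(2w_1)$. Take $c=f(t)/\eps$ and $\theta=1/c$. Then $S(t+\theta x)\le\eps e^{-x}$ for all real $x$. Since $e^x\le1+6x$ on $[0,9/8]$, (\ref{eq:env}) follows.

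Otherwise take $\theta=2w_1$. Now $D(t)\le0$ for all $c<1/\theta$, and letting $c\uparrow1/\theta$ gives the first inequality. The density $\psi$ of $Z^2$ is log-convex, and hence so is $\Psi(a)=\int_0^\infty\psi(a+x)\,dx$ on $[0,\infty)$. As $\Psi(0)=1$, we have $\Psi(a+s)\ge\Psi(a)\Psi(s)$ for $a,s\ge0$. This is trivially true for $a<0$ too. Conditioning on $Z_2,\ldots,Z_r$ gives
\[
S(t-w_1s)\le\eps/\Psi(s)\qquad(s\ge0).
\]
From $\psi(s+x)\le\psi(s)e^{-x/2}$ we get $\Psi\le2\psi$. For $s\ge1$ we also have $-\psi'/\psi=\frac12+\frac1{2s}\le1$. Therefore $(1/\Psi)''=(2\psi^2+\psi'\Psi)/\Psi^3\ge0$ on $[1,\infty)$. Since $1/\Psi(1)<4$ and $1/\Psi(9/4)=7.48\ldots<7.75$, it follows that
\[
S(t-w_1s)\le\eps(1+3s)\qquad(1\le s\le9/4).
\]
In particular, $S(t-w_1)\le4\eps\le1/2$. By (F1), $S=\Phi(-\zeta)$ with $\zeta$ concave, so $S$ is convex where $S\le1/2$. The last bound thus extends to $0\le s\le1$ by convexity. Putting $s=2x$ completes the proof of (\ref{eq:env}).

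\emph{Step 2.} Let $v=9/8$. As $6\eps\le(1-\eps)/v$, (\ref{eq:env}) implies
\[
S(t-\theta x)\le\eps+(1-\eps)\min(1,x/v)\qquad(x\ge0).
\]
Write $U=t+\theta W$ with $W=\sigma(Z+z)$, $\sigma>0$ and $z=\Phi^{-1}(1-\eps)$. Let $A$ have the law of $-W$ given $W<0$, and $B$ the law of $W$ given $W>0$. Then
\[
P(Q\ge U)=\E S(U)\le\eps^2+\eps(1-\eps)\big\{\E\min(1,A/v)+\E e^{-B}\big\}.
\]
It suffices to show that the term in braces is at most one.

Log-concavity of $\Phi$ gives $P(A>x)\le e^{-ax}$ with $a=\varphi(z)/(\eps\sigma)$. The density of $B$ is at most $b=\varphi(0)/((1-\eps)\sigma)$. Using $(1-e^{-x})/x\le2/(2+x)$, we obtain
\[
\E\min(1,A/v)+\E e^{-B}\le\frac1v\int_0^ve^{-ax}dx+b\int_0^{1/b}e^{-x}dx
\le\frac2{2+av}+\frac2{2+1/b}.
\]
The right side is at most one exactly when $av/b\ge4$. Now
\[
\frac{av}b=\frac{v(1-\eps)}{\varphi(0)}\cdot\frac{\varphi(z)}{1-\Phi(z)}
\]
increases as $\eps$ decreases, because the normal hazard rate is increasing. At $\eps=1/8$ we have $z<1.16$, and the value is $\frac{63}8e^{-z^2/2}>\frac{63}8\cdot0.51>4$.
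\end{proof}

\section{Theorems and their proofs}

\thmtrace*
\begin{proof}[Proof of Theorem \ref{th:trace}]
By Lemma \ref{lem:mean}, Lemma \ref{lem:compare} applies with $u=1/2$ and all $q_h\ge c_0$. Since $(1-c_0)^{G-1}\le(1-c_0)^2<1/2$, both bounds follow.

For sharpness, note that an orthonormal group of size $k$ has gain $t\chi^2_k/k$, which tends to $t$ in probability. Give group 1 size $k$ and let all other sizes tend to infinity. Then $\pi_1\to P(\chi^2_k>k)$, which tends to $1/2$ as $k\to\infty$.

By (\ref{eq:gain}), any weights in $(0,1)$ arise from suitable singular values. Give group 1 one weight $t\delta$ and $p$ weights $t(1-\delta)/p$, where $0<\delta<1$. Let the other groups be orthonormal, with size $k$ for groups $3,\ldots,G$. As $p$ and the size of group 2 tend to infinity, $Q_2\to t$ and $Q_1\to t+t\delta(Z^2-1)$. Letting $\delta\to0$ afterwards gives
\[
\pi_1\to P(Z^2>1)\,P(\chi^2_k<k)^{G-2}.
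\]
This tends to $c_02^{2-G}$ as $k\to\infty$.
\end{proof}

\thmgeo*
\begin{proof}[Proof of Theorem \ref{th:geo}]
Fix $\eta>0$ and partition $[0,1]$ into finitely many intervals of length at most $\eta$. By Ramsey's theorem there is $N$ such that, whenever each pair from $\{1,\ldots,N\}$ is assigned one of these intervals, some $G$ indices have all their pairs assigned to the same interval.

The variable $\xi_p=\log(\chi^2_p/p)$ has a bounded density and tends to zero in probability as $p\to\infty$. Choose $\delta_j$ and $p_j$ successively for $j=1,\ldots,N$. First take $\delta_j>0$ so small that every interval of length $2\delta_j$ has probability at most $\eta$ under each $\xi_{p_i}$ with $i<j$. Then take $p_j$ so large that $P(|\xi_{p_j}|>\delta_j)\le\eta$.

Split an orthonormal basis of $\mathbb R^n$, $n=\sum_jp_j$, into blocks of these sizes, and give block $j$ the penalty $\mathcal R(I_{p_j},n,G)$. The logarithms of the gains are independent variables $Y_j=m_j+\xi_{p_j}$, with constants $m_j$ set by the rule. For $i<j$, the events $\{Y_i>Y_j\}$ and $\{Y_i>m_j\}$ can differ only if $|\xi_{p_j}|>\delta_j$ or $|Y_i-m_j|\le\delta_j$. This has probability at most $2\eta$.

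Assign to the pair $i<j$ the interval containing $e_{ij}=P(Y_i>m_j)$. We obtain $G$ blocks, relabeled $1,\ldots,G$ in the same order, all of whose $e_{ij}$ lie within $\eta$ of one number $\eps(\eta)\in[0,1]$. In the design formed by these blocks, the rule assigns exactly the penalties above. Up to probability $2(G-1)\eta$, group $j$ wins if and only if $Y_i\le m_j$ for all $i<j$ and $Y_j>m_l$ for all $l>j$. By independence, the latter event has probability
\[
\prod_{i<j}(1-e_{ij})\cdot\min_{l>j}e_{jl},
\]
where an empty minimum is one. So $\pi_j$ is within $3G\eta$ of the $j$-th entry of the limit in (\ref{eq:geo}), evaluated at $\eps(\eta)$. Let $\eta\to0$ along a sequence for which $\eps(\eta)$ converges.
\end{proof}

\thmquantile*
\begin{proof}[Proof of Theorem \ref{th:quantile}]
By Lemma \ref{lem:quantile}, Lemma \ref{lem:compare} applies with $u=1-\eps$ and all $q_h=\eps$. Hence every $\pi_g$ lies between the two stated values.

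For sharpness, take orthonormal groups. Each gain exceeds $t$ with probability $\eps$ and tends to $t$ in probability as its group grows. Let $p_G,p_{G-1},\ldots,p_1$ tend to infinity in this order. For $j<G$, the limits in $p_G,\ldots,p_{j+1}$ turn $\pi_j$ into
\[
P(Q_j>t,\ Q_j>Q_i\text{ for all }i<j),
\]
which tends to $\eps(1-\eps)^{j-1}$ as $p_j\to\infty$. Likewise $\pi_G\to(1-\eps)^{G-1}$. Group $G-1$ approaches the floor, and group $1$ or group $G$ approaches the ceiling.
\end{proof}

\coropt*
\begin{proof}[Proof of Corollary \ref{cor:opt}]
The function $\eps(1-\eps)^{G-2}$ increases up to $1/(G-1)$ and then decreases. The function $\max\{\eps,(1-\eps)^{G-1}\}$ decreases up to $\eps_G$ and then increases. We have $1/(G-1)\le1/8$ for $G\ge9$. We also have $\eps_G\le1/8$ for $G\ge17$, because $(7/8)^{16}<1/8$. Theorems \ref{th:geo} and \ref{th:quantile} now give (a) and (b).

For (c), the inequality $(1-\frac1{G-1})^{G-1}\ge\frac14>\frac1{G-1}$ shows that $1/(G-1)<\eps_G$. Take the $\eps$ of Theorem \ref{th:geo} and move it to the nearest point of $[1/(G-1),\eps_G]$. This does not decrease the first function or increase the second, and Theorem \ref{th:quantile} applies.

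For (d), it suffices by (c) to consider $\mathcal R_\eps$ with $\eps$ in this interval. Put $\ell=G\eps$, so that $1\le\ell=O(\log G)$. Uniformly in this range,
\[
G\,\overline\pi(\mathcal R_\eps)\sim Ge^{-\ell},\qquad
1/(G\,\underline\pi(\mathcal R_\eps))\sim e^\ell/\ell .
\]
The first expression decreases in $\ell$ and the second increases. They agree when $e^{2\ell}=G\ell$. This solution satisfies $\ell\sim\frac12\log G$, so it lies in the range for large $G$, and the common value is $\sqrt{G/\ell}$.
\end{proof}

\thmthreshold*
\begin{proof}[Proof of Theorem \ref{th:threshold}]
Put $L=\log G$ and $\eps=1/(G-1)$. For a form $Q$ of rank $r$ with survival function $S$, let $R=\sum_{j\le r}Z_j^2$ and $\Lambda(x)=-d\log S(x)/d\log x$. The number $S(cx)$ is the probability of $\{Q>x\}$ when the $Z_j$ have variance $1/c$. Differentiating their density at $c=1$ gives
\begin{equation}\label{eq:hazard}
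\Lambda(x)=\tfrac12\big(\E[R\mid Q>x]-r\big).
\end{equation}

\emph{Sufficiency.} Let $r\le r_G=o(L)$. From $w_1Z_1^2\le Q\le w_1R$ we get
\[
\E[R\mid Q>x]\ge x/w_1\ge\Psi^{-1}(S(x)),
\]
and $\Psi^{-1}(q)\sim2\log(1/q)$ as $q\to0$. For $0<c<1/2$, Jensen's inequality and $\E e^{cR}=(1-2c)^{-r/2}$ give
\[
c\,\E[R\mid Q>x]\le\log(1/S(x))-\tfrac r2\log(1-2c).
\]
As $c$ can be arbitrarily close to $1/2$, (\ref{eq:hazard}) yields
\begin{equation}\label{eq:uniform}
\Lambda(x)=(1+o(1))\log(1/S(x)),
\end{equation}
uniformly over these forms and over $x$ with $S(x)\le G^{-1/2}$. If $S(t)=\eps$, integration gives
\begin{equation}\label{eq:gumbel}
S(te^{s/L})/\eps\to e^{-s},
\end{equation}
uniformly over the forms and over bounded $s$.

Take any sequence of admitted designs under $\mathcal R_\eps$, and any sequence of groups $g$. Let $S_h$ be the survival function of $Q_h$, and define $x(v)$ by $S_g(x(v))=\eps v$. Then
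\[
\frac{\pi_g}\eps=\int_0^{G-1}\prod_{h\ne g}\big\{1-S_h(x(v))\big\}\,dv .
\]
For fixed $v>0$, (\ref{eq:gumbel}) shows that $S_h(x(v))/\eps\to v$ uniformly in $h$. So the integrand tends to $e^{-v}$.

It remains to dominate the integrand. For large $G$, (\ref{eq:uniform}) gives $0.7L\le\Lambda\le1.1L$ wherever $\eps\le S\le\eps G^{1/4}$. For $1\le v\le G^{1/4}$ it follows that $\log(t/x(v))\ge(\log v)/(1.1L)$, and then that $S_h(x(v))\ge\eps\sqrt v$. For $G^{1/4}<v<G-1$, monotonicity gives $S_h(x(v))\ge\eps G^{1/8}\ge\eps v^{1/8}$. The integrand is thus at most $\exp(-v^{1/8})$ for $v\ge1$ and at most one otherwise. By dominated convergence, $\pi_g/\eps\to1$.

\emph{Necessity.} If $r_G\ne o(L)$, there is $\kappa>0$ such that $r_G\ge p=\lfloor\kappa L\rfloor$ along a subsequence, to which we restrict attention. Take $n=Gp$ and orthonormal groups of two types: type $A$ of size one and type $B$ of size $p$. A rule makes their gains multiples of $\chi^2_1$ and $\chi^2_p$. Let $S_A,S_B$ be their survival functions and $t_A,t_B$ their upper $\eps$-quantiles. Type $A$ satisfies (\ref{eq:gumbel}).

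By Cram\'er's theorem, the upper $\eps$-quantile of $\chi^2_p$ is $(\beta+o(1))p$, where $\beta>1$ solves $\kappa(\beta-1-\log\beta)=2$. Beyond $x>p$, the logarithmic derivative of the $\chi^2_p$ density is at most $-(1-p/x)/2$. Hence $\E[\chi_p^2\mid\chi_p^2>x]=x+O(1)$ for $x=(\beta+o(1))p$. By (\ref{eq:hazard}), uniformly over bounded $s$,
\[
S_B(t_Be^{s/L})/\eps\to e^{-\rho s},\qquad\rho=\kappa(\beta-1)/2>1 .
\]
Let $\pi_B(\tau)$ be the winning probability of one $B$ against $G-1$ groups of type $A$, where $\tau=L\log(t_B/t_A)$. Let $\pi_A(\tau)$ be that of one $A$ against $G-1$ groups of type $B$. The rule produces the same $\tau$ in both designs.

Let $V$ be standard exponential. If $M_A$ and $M_B$ are maxima of $G-1$ gains of the respective type, the two tail limits give, in distribution,
\[
L\log(M_A/t_A)\to-\log V,\qquad L\log(M_B/t_B)\to-\rho^{-1}\log V .
\]
We have $\pi_B=\E S_B(M_A)$ and $\pi_A=\E S_A(M_B)$. For fixed $\tau_0$, Fatou's lemma therefore yields
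\[
\liminf\frac{\pi_B(\tau_0)}\eps\ge e^{\rho\tau_0}\Gamma(1+\rho),\qquad
\liminf\frac{\pi_A(\tau_0)}\eps\ge e^{-\tau_0}\Gamma(1+1/\rho).
\]
The points $1+\rho$ and $1+1/\rho$, weighted in the ratio $1:\rho$, have mean $2$. Strict convexity of $\log\Gamma$ gives $\Gamma(1+\rho)\Gamma(1+1/\rho)^\rho>1$. We can thus fix $\tau_0$ so that both lower bounds exceed one. Finally, $\pi_B$ increases and $\pi_A$ decreases in $\tau$. Whichever $\tau$ the rule produces for a given $G$,
\[
\max\{\pi_A(\tau),\pi_B(\tau)\}\ge\min\{\pi_A(\tau_0),\pi_B(\tau_0)\},
\]
so the rule is not asymptotically unbiased.
\end{proof}

\propsgb*
\begin{proof}[Proof of Proposition \ref{prop:sgb}]
For an orthonormal group of size $p\ge2$,
\[
T=\max\Big\{a\,\frac{\sum_jZ_j^2}p,\ b\,\frac{\max_jZ_j^2}{2\log p}\Big\},
\]
with $a,b>0$ set by the rule. Both fractions tend to one in probability. Hence $\log T-\log\max(a,b)\to0$ in probability, uniformly in $a$ and $b$. In polar coordinates, $\log T$ is $\xi_p$ plus an independent variable, so its density is bounded by the supremum of the density of $\xi_p$. These are the only two distributional properties used in the proof of Theorem \ref{th:geo}.

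Group $g$ wins if $T_g$ alone exceeds $t$. It can win only if $T_g>t$ or no $T_h$ exceeds $t$. This proves (\ref{eq:easy}). The choices $\eps=1/G$ and $\eps=(\log G)/G$ match the bounds from Theorem \ref{th:geo} asymptotically.

Finally, $T_g$ is homogeneous of degree two in $r$ Gaussian coordinates, where $r$ is the rank of the group. After a rotation it satisfies $wZ_1^2\le T_g\le wR$, with $w$ the largest weight among its base-learners. Besides independence of the groups, the sufficiency proof of Theorem \ref{th:threshold} uses nothing else.
\end{proof}

\end{document}
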